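# On Estimating Any Number of Symmetric Distributions under Peakedness Order: A Sharp Risk Bound and Exact Conditions for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent samples are drawn from $k$ distributions that are symmetric about known centers and ordered by peakedness. For $k=2$, Rojo and Batún-Cutz (2009) showed that the isotonized symmetric estimator of either distribution is strongly uniformly consistent once its own sample size diverges. They obtained a Gaussian limit when that sample dominates the other. Here $k$ and the sample sizes are unrestricted. For a continuous target distribution we give necessary and sufficient conditions for uniform consistency, both in probability and in the sense of complete convergence. For a fixed continuous target whose sample size diverges, we give a necessary and sufficient condition for the Gaussian limit. Without any continuity assumption, the pointwise mean squared error is at most twice that of the symmetrized empirical distribution function, and the constant 2 is best possible. The estimator therefore dominates the ordinary empirical distribution function at every point and for all sample sizes.

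*AMS subject classifications:* Primary 62G30, 62G20; secondary 60E15, 60F17.

*Keywords and phrases:* Peakedness, Isotonic regression, Mean squared error, Complete convergence, Weak convergence.

**Contents.** 1. Introduction. 2. The Estimators and Their Finite Sample Properties. 3. Asymptotics. 4. Examples. 5. Conclusions.

## 1. Introduction

Stochastic order, as studied by Lehmann (1955), compares distributions by location. Birnbaum (1948) used the same kind of comparison for spread. If $X\sim F$ and $Y\sim G$ are symmetric about known centers, which we take to be zero, then $F$ is *more peaked* than $G$, written $F>_pG$, when

$$P(|X|\le x)\ge P(|Y|\le x)\quad\text{for all }x\ge0. \tag{1.1}$$

Linkage analysis supplies an example (Rojo, Batún-Cutz and Durazo (2007)). The difference between the phenotypes of two siblings should become more peaked as the siblings share more alleles at a linked locus. This gives three ordered groups, usually of unequal sizes. When spread is instead monotone in a finely measured covariate, there are many groups, and each may contain very few observations.

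El Barmi and Rojo (1997) treated (1.1) for discrete distributions by likelihood methods. Rojo and Batún-Cutz (2007) combined the constraint with the symmetrization of Schuster (1975). El Barmi and Mukerjee (2009) and Rojo and Batún-Cutz (2009) then used the pooling device of Rojo (2004).

The last of these papers on peakedness, referred to below as RB, proves two main results for two samples of sizes $n$ and $m$. The estimators of $F$ are strongly uniformly consistent as $n\to\infty$, whatever $m$ does. They also have the Gaussian limit of Schuster's estimator when $n/m\to\infty$. In the simulations of RB the estimators always had smaller mean squared error (MSE) than the empirical distribution function, but this was not proved.

For a fixed number of stochastically ordered distributions, the asymptotic theory of pointwise isotonization is due to El Barmi and Mukerjee (2005). With a growing number of populations, sufficient conditions for consistency were given by Hanson, Pledger and Wright (1973) for means. For distribution functions they were given by Mösching and Dümbgen (2020) and by Henzi, Ziegel and Gneiting (2021). The result closest to ours is Theorem 3.5 of Mösching and Dümbgen, which gives a rate at an interior design point under Hölder and design conditions.

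As for risk, Lee (1981) and Kelly (1989) showed that isotonization improves each of several ordered *normal* means. For distribution functions this yields only asymptotic comparisons, and we shall see that the finite sample analogue is false.

The goal of this paper is to replace the sufficient conditions of RB by exact ones, for any number of populations, and to settle the comparison of risks. For the estimator that symmetrizes first and isotonizes second, we prove the following.

1. Its MSE is at most twice the variance of Schuster's estimator, and hence at most the variance of the empirical distribution function. Both constants are sharp (Theorem 2.1). For two samples the sharp factor is $1+nm/(n+m)^2$.
2. For a continuous target, uniform consistency in probability holds exactly when, on each side of the target, the number of observations from nearby distributions diverges. A series criterion characterizes complete convergence (Theorem 3.1). The target's own sample need not grow.
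3. For a fixed continuous target with sample size $n\to\infty$, the Gaussian limit holds exactly when only $o(n)$ other observations come from distributions within $O(n^{-1/2})$ of the target at any one point. This is required uniformly over central quantiles of $|X|$ (Theorem 3.2).

Bounding an isotonic estimator through its min–max formula and a maximal inequality is a standard method; see Zhang (2002) and Mösching and Dümbgen (2020). For reverse submartingale bounds on empirical distribution functions, see Manole and Ramdas (2023). Our upper bound on the uniform error follows these lines. The main new ingredients are the lower bounds, which make the conditions exact, and the argument for the constant 2, which modifies Doob's proof of his $L^2$ inequality.

Section 2 defines the estimators and gives the finite sample bounds. Section 3 contains the asymptotic theory. Section 4 gives examples, including a counterexample to a conjecture of RB about bias.

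## 2. The Estimators and Their Finite Sample Properties

Let $F_1>_p\cdots>_pF_k$ be symmetric about zero. Let $X_{j1},\dots,X_{jn_j}$, $1\le j\le k$, be independent random samples from them, with $n_j\ge1$. For $x\ge0$ put

$$H_j(x)=P(|X_{j1}|\le x)=2F_j(x)-1,$$

so that $H_1\ge\cdots\ge H_k$. The supremum norm is written $\|\cdot\|$. Continuity is assumed only where stated.

### 2.1. Definition of the Estimators

For $r\le s$ let $N_{rs}=n_r+\cdots+n_s$, and let $A_{rs}$ be the empirical distribution function of the absolute values in samples $r,\dots,s$. The weighted isotonic regression of $A_{11}(x),\dots,A_{kk}(x)$ is

$$\widehat H_i(x)=\min_{r\le i}\max_{s\ge i}A_{rs}(x)=\max_{s\ge i}\min_{r\le i}A_{rs}(x); \tag{2.1}$$

see Robertson, Wright and Dykstra (1988). For $x\ge0$ define

$$\widehat F_i(x)=\tfrac12\{1+\widehat H_i(x)\},\qquad \widetilde F_i(x)=\tfrac12\{1+A_{ii}(x)\}. \tag{2.2}$$

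Extend both to $x<0$ by the symmetry rule $F(x)=1-F((-x)^-)$.

The $\widehat F_i$ are symmetric distribution functions ordered by peakedness, and $\|\widehat F_i-F_i\|=\frac12\|\widehat H_i-H_i\|$. The function $\widetilde F_i$ is Schuster's estimator. The ordinary empirical distribution function of sample $i$ is written $\mathbb F_i$. For $k=2$, $\widehat F_1$ and $\widehat F_2$ are the estimators $\widehat F^2_{n,m}$ and $\widehat G^2_{n,m}$ of RB, which are also those of El Barmi and Mukerjee (2009).

The two constraints can be imposed in the opposite order. For $x\ge0$, isotonize $\mathbb F_1(x),\dots,\mathbb F_k(x)$, do the same for the reflected observations $-X_{jl}$, and average the two results. Call the $i$th average $\check F_i(x)$, and extend it by symmetry. For $k=2$ this gives $\widehat F^1_{n,m}$ and $\widehat G^1_{n,m}$ of RB. Our main subject is $\widehat F_i$.

### 2.2. Mean Squared Error Functions

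With $p=|2F_i(x)-1|$,

$$\operatorname{Var}\widetilde F_i(x)=\frac{p(1-p)}{4n_i},\qquad \operatorname{Var}\mathbb F_i(x)=\frac{1-p^2}{4n_i}. \tag{2.3}$$

**Theorem 2.1.** *For every $k$, all sample sizes, all symmetric $F_1>_p\cdots>_pF_k$, and all $i$ and $x$,*

$$E\{\widehat F_i(x)-F_i(x)\}^2\le2\operatorname{Var}\widetilde F_i(x)=\frac{2p}{1+p}\operatorname{Var}\mathbb F_i(x). \tag{2.4}$$

*In particular, $\widehat F_i(x)$ has strictly smaller MSE than $\mathbb F_i(x)$ whenever $0<F_i(x)<1$. Over all these configurations with $0<p<1$, the supremum of the ratio of the MSE to $\operatorname{Var}\widetilde F_i(x)$ is $2$, and the supremum of its ratio to $\operatorname{Var}\mathbb F_i(x)$ is $1$.*

**Proof.** Let $x\ge0$. For $x<0$ the same argument applies to the indicators of $|X_{jl}|<|x|$. The indicators $1\{|X_{jl}|\le x\}$ are independent Bernoulli variables with means $p_1\ge\cdots\ge p_k$, where $p_i=p$. Put

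$$Z_{rs}=A_{rs}(x)-p,\qquad Z=Z_{ii},\qquad T=\widehat H_i(x)-p.$$

We must show that $ET^2\le2EZ^2$.

*Step 1.* Fix $s\ge i$, and let $S$ be the number of successes in samples $i,\dots,s$. Let $\xi$ be an indicator from sample $i$, and let $\xi'$ be a different indicator from a sample $j$ with $i\le j\le s$. For each integer $v$,

$$E[(\xi-\xi')1\{S=v\}]=(p_i-p_j)\,P(S-\xi-\xi'=v-1)\ge0.$$

Thus $E(\xi\mid S)\ge E(\xi'\mid S)$, which is trivially true also for $\xi'=\xi$. Averaging over $\xi$ and $\xi'$ gives the first inequality below, and the second follows in the same way:

$$E(Z\mid Z_{is})\ge Z_{is}\quad(s\ge i),\qquad E(Z\mid Z_{ri})\le Z_{ri}\quad(r\le i). \tag{2.5}$$

*Step 2.* By (2.1), $T=\max_{s\ge i}V_s$, where $V_s=\min_{r\le i}Z_{rs}\le Z_{is}$. Fix $a$. On $\{T>a\}$ let $\tau$ be the largest $s$ with $V_s>a$.

The event $\{\tau=s\}$ is determined by $Z_{is}$ and the samples outside $i,\dots,s$. Those samples are independent of $(Z,Z_{is})$. Hence (2.5) gives

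$$E[(Z-a)1\{\tau=s\}]\ge E[(Z_{is}-a)1\{\tau=s\}]\ge0.$$

Summing over $s$, we obtain $E[(Z-a)1\{T>a\}]\ge0$.

On $\{T<a\}$ use instead the smallest $r$ with $\max_{s\ge i}Z_{rs}<a$. The second part of (2.5) then gives $E[(a-Z)1\{T<a\}]\ge0$.

Integrate the first inequality over $a>0$ and the second over $a<0$, and add. The result is $E(ZT-T^2/2)\ge0$, that is,

$$ET^2\le2E(ZT). \tag{2.6}$$

*Step 3.* Hold all samples except the $i$th fixed. For $r\le i\le s$, the difference $Z_{rs}-Z$ is an affine function of $Z$ with slope $n_i/N_{rs}-1\le0$. So $T-Z$ is a nonincreasing function of $Z$. Since $EZ=0$, it follows that $E\{Z(T-Z)\}\le0$. With (2.6) this gives $ET^2\le2EZ^2$, and (2.4) follows from (2.3).

*Step 4.* For sharpness, let all the $F_j$ be equal and continuous, take $i=1$, and let $p\to0$ with the sample sizes fixed. Outcomes with no success, or with at least two, contribute $O(p^2)$ to $ET^2$. The event that there is exactly one success and that it lies in sample $j$ has probability $n_jp+O(p^2)$. On that event $\widehat H_1(x)=1/N_{1j}$. Therefore

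$$\lim_{p\to0}\frac{ET^2}{EZ^2}=n_1\sum_{j=1}^k\frac{n_j}{N_{1j}^2}. \tag{2.7}$$

Take $n_2=\cdots=n_k=1$. As $k\to\infty$ the right side tends to $1+n_1\sum_{N>n_1}N^{-2}$, and this tends to $2$ as $n_1\to\infty$.

Interchanging successes and failures, and reversing the order of the samples, gives the same limit for $i=k$ and $p\to1$. In that case $\operatorname{Var}\widetilde F_k(x)/\operatorname{Var}\mathbb F_k(x)\to1/2$, which proves the last claim. ∎

The proof shows that the isotonic estimator of any one of several ordered binomial proportions has at most twice the MSE of the sample proportion. By (2.7), the constant 1 of the normal case fails for every $k\ge2$. For two samples, (2.7) is the worst case.

**Proposition 1.** *Let $k=2$, $n_1=n$ and $n_2=m$. For $i=1,2$ and all $x$:*

*(i) $E\{\widehat F_i(x)-F_i(x)\}^2\le\Big\{1+\dfrac{nm}{(n+m)^2}\Big\}\operatorname{Var}\widetilde F_i(x)$, and the factor is sharp for each $n$ and $m$.*

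*(ii) $E\{\check F_i(x)-F_i(x)\}^2\le\frac{89}{128}\operatorname{Var}\mathbb F_i(x)$.*

**Proof.** We treat $i=1$ and $x\ge0$. The case $i=2$ follows by interchanging successes and failures, and $x<0$ is handled as before. Put $N=n+m$ and $w=m/N$.

(i) With $\Delta=(Z_{12}-Z)^+$ we have $T=Z+\Delta$. If $\xi_1,\dots,\xi_m$ are the indicators of the second sample, then

$$T^2=Z^2+\Delta(Z+Z_{12})=Z^2+\Big(1+\frac nN\Big)\Delta Z+\frac1N\sum_{l=1}^m\Delta(\xi_l-p).$$

Since $\Delta$ is nonincreasing in $Z$, we have $E(\Delta Z)\le0$. Given the other indicators, $\Delta=g(\xi_l)$ with $0\le g(0)\le g(1)\le g(0)+1/N$. Since $p_2\le p$,

$$E\{g(\xi_l)(\xi_l-p)\}=p_2(1-p)\{g(1)-g(0)\}-(p-p_2)g(0)\le\frac{p(1-p)}N.$$

Hence $ET^2\le p(1-p)(1/n+m/N^2)$. Sharpness follows from (2.7).

(ii) Write $\check F_1(x)-F_1(x)=(T'+T'')/2$, where $T'$ and $T''$ are the errors of the isotonic estimates from the original and the reflected data. They have the same law. The first is nonincreasing in each observation, and the second is nondecreasing. Oppositely monotone functions of independent variables are nonpositively correlated (Harris (1960)), so $E(T'T'')\le(ET')^2$.

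Let $v=\operatorname{Var}\mathbb F_1(x)$. The proof of (i) gives $ET'^2\le\{1+w(1-w)\}v$. Also $ET'=wE\{\mathbb F_2(x)-\mathbb F_1(x)\}^+$ is nondecreasing in $F_2(x)$. When $F_2(x)=F_1(x)$, the difference inside has mean zero and variance $v/w$. Thus $0\le ET'\le\frac12\sqrt{wv}$.

The MSE is therefore at most $\frac12\{1+w(1-w)+w/4\}v\le\frac{89}{128}v$. ∎

### 2.3. Bounds for the Uniform Error

For an i.i.d. uniform sequence on $(0,1)$, let $\Gamma_N$ be the empirical distribution function of the first $N$ terms. Put

$$D_N^+=\sup_t\{\Gamma_N(t)-t\},\qquad D_N=\sup_t|\Gamma_N(t)-t|.$$

Massart (1990) proved that $P(D_n^+>a)\le e^{-2na^2}$ when the right side is at most $1/2$, and that $P(D_n>a)\le2e^{-2na^2}$ for all $a>0$. In particular $ED_n^2\le1/n$.

For each $t$, $\Gamma_N(t)$ is a reverse martingale in $N$, and $N\{\Gamma_N(t)-t\}$ is a martingale. The filtrations do not depend on $t$. Let $Y_N$ be a supremum over $t$ of nonnegative convex functions of $\Gamma_N(t)$, the functions not depending on $N$. Doob's inequalities give

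$$P\Big(\sup_{N\ge n}Y_N>\lambda\Big)\le\frac{EY_n}{\lambda},\qquad E\max_{N\le n}ND_N\le2\sqrt n. \tag{2.8}$$

We may assume that $|X_{jl}|=H_j^{-1}(U_{jl})$ with independent uniform $U_{jl}$. Then $|X_{jl}|\le x$ exactly when $U_{jl}\le H_j(x)$. Finite lists of the $U_{jl}$ are extended to infinite sequences by further independent uniform variables.

**Lemma 1.** *Let $r\le i\le s$. Form $\Gamma_N$ by listing the uniform variables of samples $r,r+1,\dots,k$, and form $\Gamma'_N$ by listing those of samples $s,s-1,\dots,1$. Then, for all $x\ge0$,*

$$\inf_{N\ge N_{is}}\Gamma'_N(H_s(x))\le\widehat H_i(x)\le\sup_{N\ge N_{ri}}\Gamma_N(H_r(x)).$$

**Proof.** By (2.1), $\widehat H_i\le\max_{s'\ge i}A_{rs'}$. Since $H_j\le H_r$ for $j\ge r$, we have $A_{rs'}(x)\le\Gamma_{N_{rs'}}(H_r(x))$, and $N_{rs'}\ge N_{ri}$. The lower bound follows in the same way from $\widehat H_i\ge\min_{r'\le i}A_{r's}$. ∎

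For $\delta\ge0$, the order constraint makes $\{j:\|F_j-F_i\|\le\delta\}$ an interval $\{r,\dots,s\}$ containing $i$. Define the *effective sample size*

$$\nu(\delta)=\min(N_{ri},N_{is}). \tag{2.9}$$

Sample $i$ is counted on both sides, so $\nu(\delta)\ge n_i$. This quantity controls the uniform error from above and from below.

**Theorem 2.2.** *(i) For all $\delta\ge0$ and $\varepsilon>0$,*

$$P\big(\|\widehat F_i-F_i\|>\delta+\varepsilon\big)\le2e\,\exp\{-8\varepsilon^2\nu(\delta)\}. \tag{2.10}$$

*(ii) If $F_i$ is continuous, $0<\delta<1/2$ and $0<\eta\le\delta/2$, then*

$$P\big(\|\widehat F_i-F_i\|\ge\eta/2\big)\ge\delta^2(1-e^{-4\eta\delta})^2\exp\{-8\eta^2\nu(\delta)/\delta\}. \tag{2.11}$$

**Proof.** Write $\nu=\nu(\delta)$, and let $r$ and $s$ be as in (2.9).

(i) Put $y=8\varepsilon^2\nu$. We may assume $y\ge1+\log2$, since otherwise the bound exceeds 1. By Lemma 1,

$$\widehat H_i-H_i\le2\delta+\sup_{N\ge\nu}D_N^+.$$

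Apply (2.8) to $Y_N=\{2\nu(D_N^+)^2-y+1\}^+$ with $\lambda=1$. Massart's inequality then gives

$$P\Big(\sup_{N\ge\nu}D_N^+>2\varepsilon\Big)\le EY_\nu\le\int_{y-1}^\infty e^{-z}\,dz=e^{1-y}.$$

The lower deviation has the same bound, and (2.10) follows.

(ii) Suppose first that $\nu=N_{ri}$. We claim that there is an $x\ge0$ such that, with $p=H_i(x)$,

$$\delta\le p\le1-\delta,\qquad H_j(x)\ge p+\delta\quad\text{for all }j<r. \tag{2.12}$$

If $r=1$, choose $x$ with $H_i(x)=1/2$. Otherwise some $x_0$ satisfies $H_{r-1}(x_0)>H_i(x_0)+2\delta$. If $H_i(x_0)\ge\delta$, take $x=x_0$. If not, continuity gives $x>x_0$ with $H_i(x)=\delta$, and then $H_{r-1}(x)>2\delta$. This proves the claim.

List the uniform variables of samples $i,i-1,\dots,1$ as $U_1,U_2,\dots$. Put

$$\xi_l=1\{U_l\le p\}\quad(l\le\nu),\qquad \xi_l=1\{U_l\le p+2\eta\}\quad(l>\nu).$$

By (2.12) and the order constraint, these do not exceed the corresponding indicators of $|X|\le x$. Consider the event

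$$\mathcal E=\Big\{\sum_{l\le N}(\xi_l-p-\eta)\ge0\text{ for all }N\ge1\Big\}.$$

On $\mathcal E$ we have $\widehat H_i(x)\ge\min_{r'\le i}A_{r'i}(x)\ge p+\eta$, and so $\|\widehat F_i-F_i\|\ge\eta/2$.

Let $Q$ be the law under which all the $\xi_l$ are independent with mean $p+2\eta$. Hoeffding's (1963) bound $Ee^{\theta(\xi-E\xi)}\le e^{\theta^2/8}$, valid for $\xi\in[0,1]$, gives

$$E_Q\exp\{-8\eta(\xi_l-p-\eta)\}\le1.$$

By the maximal inequality for nonnegative supermartingales, the sums $\sum_{l=2}^N(\xi_l-p-\eta)$ ever fall below $-\delta/2$ with $Q$-probability at most $e^{-4\eta\delta}$. Independently, $\xi_1=1$ with $Q$-probability at least $\delta$, and in that case $\xi_1-p-\eta\ge\delta/2$. Hence

$$Q(\mathcal E)\ge\delta(1-e^{-4\eta\delta}).$$

The true law $P$ of $(\xi_l)$ differs from $Q$ only in the first $\nu$ coordinates. By the Cauchy–Schwarz inequality and $p(1-p)\ge\delta/2$,

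$$Q(\mathcal E)^2\le P(\mathcal E)\,E_P\Big(\frac{dQ}{dP}\Big)^2=P(\mathcal E)\Big\{1+\frac{4\eta^2}{p(1-p)}\Big\}^{\nu}\le P(\mathcal E)\,e^{8\eta^2\nu/\delta}.$$

This proves (2.11) when $\nu=N_{ri}$.

If $\nu=N_{is}$, we need $x$ with $\delta\le p\le1-\delta$ and $H_j(x)\le p-\delta$ for $j>s$. For $s=k$ take $p=1/2$. Otherwise start from $x_0$ with $H_{s+1}(x_0)<H_i(x_0)-2\delta$. If $H_i(x_0)>1-\delta$, move left to a point where $H_i=1-\delta$. Now apply the preceding argument to the indicators of $|X|>x$ in samples $i,i+1,\dots,k$. ∎

The proof of (i) also applies to each of the two isotonic estimates averaged in $\check F_i$, with $F_j$ in place of $H_j$ on $x\ge0$. This gives

$$P\big(\|\check F_i-F_i\|>\delta+\varepsilon\big)\le4e\,\exp\{-2\varepsilon^2\nu(\delta)\}. \tag{2.13}$$

## 3. Asymptotics

Consider a sequence of experiments of the kind described in Section 2, indexed by $\ell=1,2,\dots$. The number $k$, the index $i$, the sample sizes and the distributions may all depend on $\ell$. We show this dependence only in $\nu_\ell(\delta)$.

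### 3.1. Strong Uniform Convergence

A sequence of random variables $R_\ell$ tends to zero *completely* if $\sum_\ell P(|R_\ell|>\varepsilon)<\infty$ for every $\varepsilon>0$. By the Borel–Cantelli lemmas, this implies almost sure convergence under any dependence between the experiments. It is equivalent to almost sure convergence when the experiments are independent.

**Theorem 3.1.** *Suppose that $F_i$ is continuous in each experiment.*

*(i) $\|\widehat F_i-F_i\|\to0$ in probability if and only if $\nu_\ell(\delta)\to\infty$ for every $\delta>0$.*

*(ii) $\|\widehat F_i-F_i\|\to0$ completely if and only if*

$$\sum_\ell e^{-c\,\nu_\ell(\delta)}<\infty\quad\text{for all }c>0\text{ and }\delta>0. \tag{3.1}$$

*(iii) If $n_i=\ell$, then, whatever the number and sizes of the other samples, with probability one*

$$\limsup_{\ell\to\infty}\sqrt{n_i/\log n_i}\;\|\widehat F_i-F_i\|\le1/\sqrt8.$$

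*Continuity is not needed for (iii), or for sufficiency in (i) and (ii).*

**Proof.** Sufficiency in (i) and (ii) follows from (2.10) with $\varepsilon=\delta$.

For necessity it is enough to consider $\delta<1/2$, because $\nu_\ell$ is nondecreasing in $\delta$. Given $c>0$, choose $\eta\in(0,\delta/2]$ with $8\eta^2/\delta\le c$. By (2.11),

$$e^{-c\,\nu_\ell(\delta)}\le\delta^{-2}(1-e^{-4\eta\delta})^{-2}\,P\big(\|\widehat F_i-F_i\|\ge\eta/2\big).$$

The constant does not depend on $\ell$. So the left side tends to zero when the probabilities do, and it is summable when they are.

For (iii), fix $\gamma>0$ and use (2.10) with $\delta=0$ and $\varepsilon^2=(1+\gamma)(\log\ell)/(8\ell)$. The resulting bounds $2e\,\ell^{-1-\gamma}$ are summable. Apply the Borel–Cantelli lemma and let $\gamma\downarrow0$. ∎

By (2.13), the conditions in (i) and (ii) are also sufficient for $\check F_i$. Taking $k=2$ and $n_i=\ell$, with the other sample size any function of $\ell$, gives the strong consistency of RB for both of their estimators.

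### 3.2. Weak Convergence

Now let $F_i=F$ be fixed and continuous, write $H=H_i$, and suppose that $n=n_i\to\infty$. Everything else may still vary. By Donsker's theorem, $\sqrt n(\widetilde F_i-F)$ converges weakly, in the supremum norm, to

$$W(x)=\tfrac12\operatorname{sgn}(x)\,B(H(|x|)),$$

where $B$ is a Brownian bridge.

For $0<\alpha<1/2$ let $I_\alpha=\{x\ge0:\alpha\le H(x)\le1-\alpha\}$, a compact set. For $c>0$ let

$$M(x,c)=\sum\big\{n_j:\ j\ne i,\ |H_j(x)-H(x)|\le c/\sqrt n\big\}.$$

**Theorem 3.2.** *Let $F_i=F$ be fixed and continuous, and let $n=n_i\to\infty$. The following are equivalent.*

*(a) $\sqrt n(\widehat F_i-F)$ converges weakly to $W$ in the supremum norm.*

*(b) $\sqrt n\,\|\widehat F_i-\widetilde F_i\|\to0$ in probability.*

*(c) $\sup_{x\in I_\alpha}M(x,c)=o(n)$ for every $c>0$ and every $\alpha\in(0,1/2)$.*

**Proof.** That (b) implies (a) is Slutsky's theorem.

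*(c) implies (b).* First consider $x\notin I_\alpha$. Use Lemma 1 with $r=s=i$, so that both sequences begin with sample $i$. Put

$$Y_N=\sup_{t\notin[\alpha,1-\alpha]}|\Gamma_N(t)-t|,$$

and define $Y'_N$ in the same way from $\Gamma'_N$. Then

$$\sup_{x\notin I_\alpha}|\widehat H_i(x)-A_{ii}(x)|\le2\sup_{N\ge n}\max(Y_N,Y_N').$$

The process $\{\Gamma_n(t)-t\}/(1-t)$ is a martingale in $t$, with variance $\alpha/\{n(1-\alpha)\}$ at $t=\alpha$. Doob's $L^2$ inequality, and symmetry for the upper tail, give $EY_n\le6\sqrt{\alpha/n}$. By (2.8),

$$P\Big(\sqrt n\sup_{x\notin I_\alpha}|\widehat H_i(x)-A_{ii}(x)|>\varepsilon\Big)\le24\sqrt\alpha/\varepsilon. \tag{3.2}$$

Next fix $\alpha$ and $c>1$, and put $b=\lceil n/c^2\rceil$. List the uniform variables of samples $i+1,\dots,k$ as $U_1,U_2,\dots$. Let $\xi_l(x)$ be the corresponding indicators of $|X|\le x$. By (2.1),

$$\widehat H_i(x)-A_{ii}(x)\le\max_{s\ge i}\{A_{is}(x)-A_{ii}(x)\}\le\frac1n\max_{L\ge0}\sum_{l\le L}\{\xi_l(x)-A_{ii}(x)\}. \tag{3.3}$$

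Eventually $c/\sqrt n<\alpha$ and, by (c), $M(x,c)\le b$ for all $x\in I_\alpha$. The samples counted in $M(x,c)$ come first in the list. So, for all $x\in I_\alpha$,

$$\xi_l(x)\le1\{U_l\le H(x)\}\quad(l\le b),\qquad \xi_l(x)\le1\{U_l\le H(x)-c/\sqrt n\}\quad(l>b).$$

Let $D_l$ be the Kolmogorov distance computed from $U_1,\dots,U_l$, and $D_l^*$ the one computed from $U_{b+1},\dots,U_{b+l}$. Define

$$\Omega=\Big\{\|A_{ii}-H\|\le\frac c{2\sqrt n},\ \ \sup_{l\ge n/c}D_l^*\le\frac c{2\sqrt n}\Big\}.$$

By Markov's inequality and (2.8), the complement of $\Omega$ has probability at most $2/c+2/\sqrt c$.

On $\Omega$, the first $l\le b$ terms of the sum in (3.3) total at most $lD_l+bc/(2\sqrt n)$. The $l$ terms following the $b$th total at most $l\{D_l^*-c/(2\sqrt n)\}$, which is nonpositive when $l\ge n/c$. Hence, on $\Omega$,

$$\sqrt n\sup_{x\in I_\alpha}\{\widehat H_i(x)-A_{ii}(x)\}^+\le\frac1{\sqrt n}\max_{l\le b}lD_l+\frac{bc}{2n}+\frac1{\sqrt n}\max_{l<n/c}lD_l^*.$$

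By (2.8), the expectation of the right side has upper limit at most $5/(2c)+2/\sqrt c$. Since $c$ is arbitrary, the left side tends to zero in probability.

The negative part is handled in the same way, using samples $i-1,\dots,1$ and the indicators of $|X|>x$. Combining this with (3.2) and letting $\alpha\downarrow0$ proves (b).

*(a) implies (c).* Suppose that (c) fails. Then there are $c$, $\alpha$, $\gamma>0$ and, along a subsequence, points $x_\ell\in I_\alpha$ with $M(x_\ell,c)\ge2\gamma n$. Pass to a further subsequence along which $x_\ell\to x\in I_\alpha$ and at least $\gamma n$ of the counted observations lie on one fixed side of $i$. We take that side to be $j>i$. For the other side, replace lower tails by upper tails below.

Let $s$ be the largest index counted, and put

$$n'=\lceil(1+\gamma)n\rceil,\qquad t_\ell=H(x_\ell)-c/\sqrt n,\qquad \sigma^2=H(x)\{1-H(x)\}>0.$$

Then $N_{is}\ge n'$ and $H_s(x_\ell)\ge t_\ell$. Lemma 1 gives $\widehat H_i(x_\ell)\ge\inf_{N\ge n'}\Gamma'_N(t_\ell)$. For $u>c$ and $\theta>0$, (2.8) yields

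$$P\big(\sqrt n\{\widehat H_i(x_\ell)-H(x_\ell)\}<-u\big)\le e^{-\theta(u-c)}\,E\exp\big[\theta\sqrt n\{t_\ell-\Gamma'_{n'}(t_\ell)\}\big].$$

The binomial moment generating function on the right tends to $\exp[\theta^2\sigma^2/\{2(1+\gamma)\}]$. Since $W$ has continuous paths, (a) implies that the left side tends to $\Phi(-u/\sigma)$, where $\Phi$ is the standard normal distribution function. Minimizing over $\theta$, we obtain

$$\Phi(-u/\sigma)\le\exp\Big\{-\frac{(1+\gamma)(u-c)^2}{2\sigma^2}\Big\}\quad\text{for all }u>c.$$

This is false for large $u$, because $\log\Phi(-u/\sigma)\sim-u^2/(2\sigma^2)$. ∎

Condition (c) holds whenever $\sum_{j\ne i}n_j=o(n)$. For $k=2$ this is the hypothesis of Theorem 3.3 of RB. For two fixed continuous distributions, Theorem 3.2 says that $\sqrt{n_1}(\widehat F_1-F_1)$ converges to $W$ if and only if either $n_2/n_1\to0$, or $F_1(x)>F_2(x)$ whenever $1/2<F_1(x)<1$.

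## 4. Examples

**One observation per population.** Let $k=\ell\ge2$, $n_j=1$ and $F_j(x)=\Phi(x/\sigma_j)$, with $\sigma_j=1+j/k$. Since $|z\Phi'(z)|\le1/4$, we have $\|F_j-F_i\|\le|j-i|/(4k)$. Hence

$$\min(i,\,k-i+1,\,4\delta k)\le\nu(\delta)\le\min(i,\,k-i+1).$$

By Theorem 3.1, $\widehat F_i$ is uniformly consistent in probability exactly when $\min(i,k-i)\to\infty$. For $i=\lceil\log k\rceil$ the series (3.1) diverges at $c=1$. With independent experiments, this estimator is therefore consistent in probability but not almost surely.

**Equal sample sizes.** Let $k\ge2$ be arbitrary and let all $n_j=n$. Take normal distributions as above, now with $\sigma_j=\exp\{(j-i)h_n\}$ and $h_n>0$. On $I_\alpha$, the distance from $H$ to an adjacent $H_j$ is of exact order $\min(h_n,1)$. Also, $M(x,c)$ is either zero or at least $n$. By Theorem 3.2, the Gaussian limit holds exactly when $\sqrt n\,h_n\to\infty$.

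**A conjecture about bias.** For $k=2$, RB also consider the earlier estimator $F^1_{n,m}$. At $x\ge0$ it is the average of $\max\{\mathbb F_1(x),\widetilde F_2(x)\}$ over the original and the reflected data. From simulations with sample sizes between 10 and 30, they conjecture that its absolute bias is at least that of $\check F_1$. By symmetry of the distributions, the two biases are, respectively,

$$E\{\widetilde F_2(x)-\mathbb F_1(x)\}^+\qquad\text{and}\qquad\frac m{n+m}E\{\mathbb F_2(x)-\mathbb F_1(x)\}^+.$$

Take $n=2$, $m=1$ and $x=0.8$, with $F_1$ uniform on $[-1,1]$ and $F_2$ uniform on $[-10,10]$. Then $F_1(x)=0.9$ and $F_2(x)=0.54$. Moreover $\widetilde F_2(x)$ equals $1$ with probability $0.08$ and $1/2$ otherwise.

The first bias is $(0.08)(0.1)+(0.92)(0.005)=0.0126$. The second is $(0.54)(0.1)/3=0.018$. So the conjectured inequality does not hold for all sample sizes.

## 5. Conclusions

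For any number of symmetric distributions with known centers, imposing the peakedness order at most doubles the MSE of the symmetrized estimator. Symmetrization at least halves the variance, so the restricted estimator never has larger MSE than the empirical distribution function.

For continuous targets, consistency is governed exactly by the effective sample size (2.9). For a fixed continuous target with a growing sample, the Gaussian limit is governed exactly by the counts $M(x,c)$.

Three questions are not settled here. We do not know the sharp MSE factor for given sample sizes when $k\ge3$. For nested samples, (3.1) is sufficient for almost sure convergence, but we do not claim that it is necessary. Unknown centers have not been considered.

## References

Birnbaum, Z. W. (1948). On random variables with comparable peakedness. *Ann. Math. Statist.* **19**, 76–81.

El Barmi, H. and Mukerjee, H. (2005). Inferences under a stochastic ordering constraint: the $k$-sample case. *J. Amer. Statist. Assoc.* **100**, 252–261.

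El Barmi, H. and Mukerjee, H. (2009). Peakedness and peakedness ordering in symmetric distributions. *J. Multivariate Anal.* **100**, 594–603.

El Barmi, H. and Rojo, J. (1997). Likelihood ratio test for peakedness in multinomial populations. *J. Nonparam. Statist.* **7**, 221–237.

Hanson, D. L., Pledger, G. and Wright, F. T. (1973). On consistency in monotonic regression. *Ann. Statist.* **1**, 401–421.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56**, 13–20.

Henzi, A., Ziegel, J. F. and Gneiting, T. (2021). Isotonic distributional regression. *J. R. Statist. Soc. B* **83**, 963–993.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Kelly, R. E. (1989). Stochastic reduction of loss in estimating normal means by isotonic regression. *Ann. Statist.* **17**, 937–940.

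Lee, C.-I. C. (1981). The quadratic loss of isotonic regression under normality. *Ann. Statist.* **9**, 686–688.

Lehmann, E. L. (1955). Ordered families of distributions. *Ann. Math. Statist.* **26**, 399–419.

Manole, T. and Ramdas, A. (2023). Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Trans. Inform. Theory* **69**, 4641–4658.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**, 1269–1283.

Mösching, A. and Dümbgen, L. (2020). Monotone least squares and isotonic quantiles. *Electron. J. Statist.* **14**, 24–49.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference.* Wiley.

Rojo, J. (2004). On the estimation of survival functions under a stochastic order constraint. *IMS Lecture Notes Monogr. Ser.* **44**, 37–61.

Rojo, J. and Batún-Cutz, J. (2007). Estimation of symmetric distributions subject to peakedness order. In *Advances in Statistical Modeling and Inference*, 649–670.

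Rojo, J. and Batún-Cutz, J. (2009). On the estimation of symmetric distributions under peakedness order constraints. In *Optimality*, IMS Lecture Notes Monogr. Ser. **57**. doi:10.1214/09-LNMS5710.

Rojo, J., Batún-Cutz, J. and Durazo, R. (2007). Inference under peakedness restrictions. *Statistica Sinica* **17**, 1165–1189.

Schuster, E. (1975). Estimating the distribution function of a symmetric distribution. *Biometrika* **62**, 631–635.

Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* **30**, 528–555.
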